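\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath}

\theoremstyle{plain}
\newtheorem{T}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{C}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{Example}{Example}[section]
\numberwithin{equation}{section}

\begin{document}

\title[Returning and exit speeds of the repair shop chain]
{A short proof of the criteria for the returning speed and the exit speed of the repair shop chain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\thanks{\textit{AMS Classification}: 60J10}

\begin{abstract}
Consider the Markov chain on $\{0,1,\dots\}$ that moves from $i$ to $(i-1)^++j$ with probability $a_j$, where $a_0>0$ and $a_0+a_1<1$. Zhang, Zhao and Wang gave criteria, in terms of $\{a_j\}$, for the finiteness of weighted moments of its first return time to $0$ and of its last exit time from $0$. We give a short self-contained proof of these criteria. The null recurrent case follows from the concavity of one function. After an exponential tilt, the other two cases need only one further tool, an elementary bound for a geometric series.
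\end{abstract}
\maketitle

\section{Introduction}

Let $\{a_j\}_{j\ge0}$ be a probability distribution with $a_0>0$, $a_0+a_1<1$ and mean $\mu\le\infty$. The repair shop chain $\{X_n\}$ starts at $0$ and has transition matrix
$$\begin{pmatrix}
a_0&a_1&a_2&\cdots\\
a_0&a_1&a_2&\cdots\\
0&a_0&a_1&\cdots\\
0&0&a_0&\cdots\\
\vdots&\vdots&\vdots&\ddots
\end{pmatrix}.$$
Write $\tau$ for its first return time to $0$ and $L$ for its last visit to $0$. Which weighted moments of $\tau$ and $L$ are finite?

The main result of Zhang, Zhao and Wang \cite{ZZW} answers this in three parts: Theorem 3.1 and Corollary 3.1 for $\mu=1$, Theorem 4.1 for $\mu>1$, and Theorems 5.1--5.3 for $\mu<1$. We prove all of them, together with the general Theorems 2.1 and 2.2 of \cite{ZZW}, under the same numbers.

The proofs in \cite{ZZW} pass from moments to derivatives of generating functions by a Tauberian lemma. They then compare increments of derivatives of every order, once for $L$ and once more for $\mu<1$. The observation behind this note is that these two problems are the same. If $F$ and $G$ are the generating functions of $\tau$ and $\{a_j\}$, then the generating functions of $P(X_n=0)$ and of $nP(\tau=n)$, $n\ge1$, are
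$$\frac{F(t)}{1-F(t)}\qquad\text{and}\qquad\frac{F(t)}{1-tG'(F(t))}.$$
Both are geometric series, and a single termwise bound (Lemma \ref{geo}) handles both. The equation $F=tG(F)$ is differentiated only once, and no Tauberian lemma, martingale inequality or limit theorem is needed. The references serve for credit and comparison; no proof depends on them.

Arbitrary chains are treated in \S2. The cases $\mu=1$, $\mu>1$ and $\mu<1$ occupy \S3, \S4 and \S5.

We end with notation. The symbol $\asymp$ means equality up to a factor bounded away from $0$ and $\infty$. At the radius of convergence, derivatives are taken from the left. As in \cite{ZZW}, $\mathcal W$ consists of the nonnegative sequences $w(0),w(1),\dots$ whose increments $\Delta w(n)=w(n)-w(n-1)$ are nonincreasing with limit $0$. For $w\in\mathcal W$ and $n\ge1$ we always put
$$c_n=-\Delta^2w(n+1)=\Delta w(n)-\Delta w(n+1)\ge0 .$$
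Summing $\Delta w(i)=\sum_{n\ge i}c_n$ over $1\le i\le j$ gives
\begin{equation}\label{w}
w(j)=w(0)+\sum_{n\ge1}c_n\min(j,n).
\end{equation}
For an integer $k\ge1$, let $\mathcal M_k$ consist of the nonnegative nondecreasing sequences $g(0),g(1),\dots$ such that
\begin{equation}\label{M}
g(n)\le (n/m)^k\,g(m)\qquad(1\le m\le n).
\end{equation}
This class contains $n^\beta$ for $0<\beta\le k$. It also contains $n^{k-1}w(n)$ for $w\in\mathcal W$, since $w(n)/n$ is nonincreasing by \eqref{w}. For a power series $B(t)=\sum b_nt^n$ with nonnegative coefficients, put
$$[B]_g=\sum_{n\ge1}g(n)\,b_n .$$

\section{Two theorems for arbitrary Markov chains}

In this section $\{X_n\}$ is any Markov chain started at a state $x$, and
$$\tau=\inf\{n\ge1:X_n=x\},\qquad L=\sup\{n\ge0:X_n=x\}.$$
Put $F(t)=E(t^\tau;\tau<\infty)$, $U(t)=\sum_{n\ge0}P(X_n=x)t^n$ and $q=1-F(1)$. The Markov property gives
\begin{equation}\label{ren}
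U=\sum_{m\ge0}F^m,\qquad P(L=n)=qP(X_n=x).
\end{equation}
In particular $L<\infty$ almost surely when $q>0$. Define
$$R_0=\sup\{t:F(t)\le1\},\qquad R_1=\sup\{t:F(t)<\infty\}.$$

For a null recurrent state, with $k=0$ and $r=1$, the first theorem below is due to Zhao \cite{Z}; see \cite{WZ} for continuous time. Our proof keeps the summation by parts \eqref{w} from \cite{ZZW}, and replaces the Tauberian lemma by a pointwise inequality. The second theorem rests on the classical fact that a geometric sum inherits the moments of its terms. For the use of this fact with return times, see \cite{Ch} and \cite{ADOS}.

\begin{T}\label{t21}
Let $1\le r<\infty$ and let $k\ge0$ be an integer. Then $E(r^\tau\tau^k;\tau<\infty)$ is finite if and only if $F^{(k)}(r)$ is. When they are finite and $w\in\mathcal W$, the moment $E(r^\tau\tau^kw(\tau);\tau<\infty)$ is finite if and only if
\begin{equation}\label{crit}
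\sum_{n\ge1}nc_n\big[F^{(k)}(r)-F^{(k)}(r-\tfrac1n)\big]<\infty .
\end{equation}
If $q>0$, the same holds with $L$ and $U$ in place of $\tau$ and $F$.
\end{T}

\begin{proof}
We have $F^{(k)}(rs)=\sum_{j\ge0}d_js^j$, where
$$d_j=\frac{(j+k)!}{j!}\,r^jP(\tau=j+k)\asymp(j+k)^kr^{j+k}P(\tau=j+k).$$
This gives the first claim. For $s=1-1/(rn)$, the bound $1-e^{-u}\ge u/2$ on $[0,1]$ and Bernoulli's inequality give
$$\frac{\min(j,n)}{2r}\le n(1-s^j)\le\min(j,n).$$
Multiply by $c_nd_j$ and sum over $n$ and $j$. By \eqref{w}, condition \eqref{crit} is equivalent to $\sum_jd_j(w(j)-w(0))<\infty$. We may replace $w(j)-w(0)$ by $w(j+k)$, because the difference is bounded and $\sum d_j<\infty$. This is the second claim. The argument applies equally to $L$, whose generating function is $qU$.
\end{proof}

\begin{T}\label{t22}
Let $1\le r<\infty$ and $F(r)<1$. Then $E(r^L)<\infty$, and for all $k\ge1$ and $g\in\mathcal M_k$,
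$$E(r^Lg(L))<\infty\iff E(r^\tau g(\tau);\tau<\infty)<\infty .$$
\end{T}

\begin{proof}
Put $A(t)=F(rt)$, so that $[A]_g=E(r^\tau g(\tau);\tau<\infty)$. We have $q>0$, and \eqref{ren} gives $E(r^L)=q/(1-F(r))$ and
$$E(r^Lg(L))=qg(0)+q\Big[\frac A{1-A}\Big]_g\ge q[A]_g .$$
The inequality proves one implication. The other is Lemma \ref{geo} below with $B=A$.
\end{proof}

Theorem 2.1 of \cite{ZZW} is contained in the case $r=R_1$ of Theorem \ref{t21}. Theorem 2.2 of \cite{ZZW}, which assumes $F(R_0)<1$, follows from our two theorems with $r=R_0$ and $g(n)=n^k$ or $n^kw(n)$. Its remaining assertion, $R_1=R_0$, holds because $F$ is continuous on $[0,R_1)$.

\begin{Lemma}\label{geo}
Let $A$ and $B$ be power series with nonnegative coefficients and no constant term, with $\theta=A(1)<1$ and $B(1)\le1$. If $g\in\mathcal M_k$ and both $[A]_g$ and $[B]_g$ are finite, then $[B/(1-A)]_g$ is finite.
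\end{Lemma}

\begin{proof}
For positive integers $n_0,\dots,n_m$, compare their sum with their maximum by \eqref{M}:
$$g(n_0+\dots+n_m)\le(m+1)^k\big(g(n_0)+\dots+g(n_m)\big).$$
Expanding the product $BA^m$, we obtain for $m\ge1$
$$[BA^m]_g\le(m+1)^k\big(\theta^m[B]_g+m\theta^{m-1}[A]_g\big).$$
The right side is summable in $m$.
\end{proof}

\section{The returning speed of the null recurrent repair shop chain}

From now on $\{X_n\}$ is the repair shop chain, the marked state is $0$, and $G(t)=\sum a_jt^j$. We first recall some standard facts, valid for every $\mu$.

Let $S_j=\tau_1+\dots+\tau_j$ be a sum of $j$ independent copies of $\tau$. The chain descends one level at a time. Each passage time from $i\ge1$ to $i-1$ has the law of the passage time from $1$ to $0$. This is the law of $\tau$, since rows $0$ and $1$ of the matrix agree. So, given $X_1=j$, the time $\tau$ is distributed as $1+S_j$, and
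\begin{equation}\label{FG}
F(t)=tG(F(t)).
\end{equation}
Differentiating and multiplying by $t$ gives $tF'=F+tG'(F)\cdot tF'$, that is,
\begin{equation}\label{key}
tF'(t)=\sum_{m\ge0}F(t)A(t)^m,\qquad\text{where } A(t)=tG'(F(t)).
\end{equation}
These are identities of power series with nonnegative coefficients, so they hold in $[0,\infty]$ for every $t>0$. If $\mu\le1$, strict convexity gives $G(x)>x$ on $[0,1)$. Putting $t=1$ in \eqref{FG} and \eqref{key}, we find
\begin{equation}\label{rec}
F(1)=1,\qquad A(1)=\mu,\qquad E(\tau)=\sum_{m\ge0}\mu^m\qquad(\mu\le1).
\end{equation}

Now let $\mu=1$, and put
$$\psi(h)=G(1-h)-(1-h),\qquad 0\le h\le1 .$$
This function is convex, vanishes at $0$ and is positive elsewhere. It therefore increases strictly from $0$ to $a_0$. Its inverse $\psi^{-1}$, extended by the value $1$ on $[a_0,\infty)$, is nondecreasing and concave. The next proof starts from the same identity as the one in \cite{ZZW}.

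\begin{T}\label{t31}
Let $\mu=1$, $0\le t<1$ and $h=\psi^{-1}(1-t)$. Then
$$\frac h{1+h}\le1-F(t)\le h .$$
In particular $(1-F(t))/\psi^{-1}(1-t)\to1$ as $t\uparrow1$.
\end{T}

\begin{proof}
Put $u=1-F(t)$ and $\lambda=G(F(t))$, so that $1-u\le\lambda\le1$. By \eqref{FG}, $\psi(u)=\lambda(1-t)$. Concavity and monotonicity of $\psi^{-1}$ give $\lambda h\le u\le h$. Hence $(1-u)h\le u\le h$, which is the claim.
\end{proof}

\begin{C}\label{c31}
Let $\mu=1$.

(1) For $w\in\mathcal W$, $E(w(\tau))<\infty$ if and only if $\sum_{n\ge1}nc_n\psi^{-1}(1/n)<\infty$.

(2) For $0<\alpha<1$, $E(\tau^\alpha)<\infty$ if and only if $\sum_{n\ge1}n^{\alpha-1}\psi^{-1}(1/n)<\infty$.
\end{C}

\begin{proof}
Insert Theorem \ref{t31} into Theorem \ref{t21}, with $r=1$ and $k=0$. For $w(n)=n^\alpha$ we have $c_n\asymp n^{\alpha-2}$.
\end{proof}

The statements in \cite{ZZW} also record that $\psi$ lies in a class $\mathcal H'$, meaning that it is superadditive and $\psi(nh)\le n^2\psi(h)$ for $nh\le1$. Both properties hold because $\psi(h)/h$ is nondecreasing, while $\psi(h)/h^2=\int_0^1(1-v)G''(1-vh)\,dv$ is nonincreasing.

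\begin{Example}\label{e31}
Let $\mu=1$ and $\psi(h)\asymp h^\gamma$, where $1<\gamma\le2$. Then $\psi^{-1}(1/n)\asymp n^{-1/\gamma}$, so $E(\tau^\alpha)<\infty$ exactly when $\alpha<1/\gamma$. If $G''(1)<\infty$, this applies with $\gamma=2$. Compare \cite[Corollary 3.2]{ZZW}.
\end{Example}

\section{The exit speed of the transient repair shop chain}

Like \cite{ZZW}, we use an exponential tilt. This is a standard device for first passage times \cite{IM} and for random trees \cite{J}. We set it up for all $\mu$ at once, so that it also serves in \S5.

Let $R\in[1,\infty]$ be the radius of convergence of $G$. The function
$$G(x)/x=a_0/x+a_1+a_2x+\cdots,\qquad 0<x<\infty,$$
is lower semicontinuous, strictly convex where finite, and tends to $\infty$ at both ends. So it has a unique minimum point $x_0\le R$. Put
$$\rho=\frac{x_0}{G(x_0)},\qquad a_j^*=\frac{a_jx_0^j}{G(x_0)},\qquad
\psi_{x_0}(h)=\frac{G(x_0(1-h))}{G(x_0)}-(1-h).$$
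Since $G(1)=1$, we have $\rho\ge1$, with equality if and only if $x_0=1$. The law $\{a_j^*\}$ defines another repair shop chain, whose objects we mark with a star. Thus $G^*(t)=G(x_0t)/G(x_0)$, $\mu^*=x_0G'(x_0)/G(x_0)$ and $\psi^*=\psi_{x_0}$. Its behaviour depends on the condition
\begin{equation}\label{bd}
R<\infty,\qquad G'(R)<\infty,\qquad G(R)>RG'(R).
\end{equation}

\begin{Lemma}\label{tilt}
(1) If \eqref{bd} holds, then $x_0=R$ and $\mu^*<1$. Otherwise $\mu^*=1$, and $x_0$ is the only positive solution of $xG'(x)=G(x)<\infty$.

(2) We have $R_1=\rho$ and $F(\rho)=x_0$. For every nonnegative sequence $g$,
\begin{equation}\label{tr}
E(\rho^\tau g(\tau);\tau<\infty)=x_0E^*(g(\tau)).
\end{equation}
\end{Lemma}

\begin{proof}
(1) Where $G$ is finite, $G(x)/x$ has the strictly increasing derivative $(xG'(x)-G(x))/x^2$. Under \eqref{bd} this is negative on $(0,R]$, so $x_0=R$ and $\mu^*<1$. In general it is at most $0$ at $x_0$, and it can be negative there only if $x_0=R$, in which case \eqref{bd} holds. So if \eqref{bd} fails, $x_0$ is its unique zero.

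(2) By \eqref{FG}, the series $H(t)=F(\rho t)/x_0$ satisfies $H=tG^*(H)$, and so does $F^*$. This equation determines each coefficient from the preceding ones, so $H=F^*$. As $F^*(1)=1$ by \eqref{rec}, we get $F(\rho)=x_0$ and \eqref{tr}. Finally, if $t>0$ and $F(t)<\infty$, then $t=F(t)/G(F(t))\le\rho$. Hence $R_1=\rho$.
\end{proof}

\begin{T}\label{t41}
Let $1<\mu\le\infty$. Then $x_0$ is the unique solution of $xG'(x)=G(x)$ in $(0,1)$, and the following hold.

(1) $R_0=x_0/G(x_0)>1$, $F(R_0)=x_0<1$ and $E(R_0^L)<\infty$.

(2) Both $E(R_0^\tau\tau;\tau<\infty)$ and $E(R_0^LL)$ are infinite.

(3) For $w\in\mathcal W$, the quantities
$$E(R_0^\tau w(\tau);\tau<\infty),\qquad E(R_0^Lw(L)),\qquad\sum_{n\ge1}nc_n\psi_{x_0}^{-1}(1/n)$$
are all finite or all infinite.
\end{T}

\begin{proof}
The derivative of $G(x)/x$ at $1$ is $\mu-1>0$, so $x_0<1\le R$ and $\rho>1$. By Lemma \ref{tilt}, $x_0$ is the stated solution, $\mu^*=1$, $F(\rho)=x_0<1$, and $F=\infty$ beyond $\rho$. Thus $R_0=\rho$. Theorem \ref{t22} and \eqref{tr} now show that $E(R_0^L)<\infty$, and that for $g\in\mathcal M_1$ the quantities
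$$E(R_0^Lg(L)),\qquad E(R_0^\tau g(\tau);\tau<\infty),\qquad E^*(g(\tau))$$
are finite together. For (2), take $g(n)=n$ and apply \eqref{rec} to the starred chain. For (3), take $g=w$ and apply Corollary \ref{c31} to it.
\end{proof}

\begin{Example}
For the Poisson law with mean $\mu>1$, we have $x_0=1/\mu$ and $R_0=e^{\mu-1}/\mu$. The starred law has finite variance, so Example \ref{e31} shows that, for $\alpha>0$, $E(R_0^LL^\alpha)<\infty$ exactly when $\alpha<1/2$. The threshold is the same for every law with $\mu>1$, because $x_0<1$ makes the starred variance finite.
\end{Example}

\section{The returning speed of the positive recurrent repair shop chain}

We keep the notation of \S4. The first two theorems are read off from Lemma \ref{tilt}.

\begin{T}\label{t51}
Let $\mu<1$.

(1) If \eqref{bd} holds, then $R_1=R/G(R)$ and $F(R_1)=R$.

(2) If \eqref{bd} fails, then $x_0$ is the only positive solution of $xG'(x)=G(x)<\infty$, and we have $R_1=x_0/G(x_0)>1$ and $F(R_1)=x_0>1$.

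(3) The conditions $R_1=1$ and $R=1$ are equivalent.
\end{T}

\begin{proof}
The derivative of $G(x)/x$ at $1$ is $\mu-1<0$. If $R>1$, it follows that $x_0>1$, and so $\rho>1$. If $R=1$, then \eqref{bd} holds and $x_0=\rho=1$. Lemma \ref{tilt} gives the rest.
\end{proof}

\begin{T}\label{t52}
Let $\mu<1$ and suppose that \eqref{bd} fails. Then $E(R_1^\tau\tau)=\infty$, and for $w\in\mathcal W$,
$$E(R_1^\tau w(\tau))<\infty\iff\sum_{n\ge1}nc_n\psi_{x_0}^{-1}(1/n)<\infty .$$
\end{T}

\begin{proof}
Here $\mu^*=1$. Apply \eqref{rec} and Corollary \ref{c31} to the starred chain, and use \eqref{tr}.
\end{proof}

Under \eqref{bd} the starred chain is positive recurrent, and we must compare the moments of its return time with those of its jumps. For power moments this comparison is classical in random walk theory. The proof in \cite[Theorem III.3.1]{G} uses moment inequalities for stopped sums, and \cite{FP} indicates one through subexponential asymptotics. More general weights are studied in \cite{FS}. Closest in spirit to ours is the proof of Ghahramani and Wolff \cite{GW}, which relates the moments of a busy period to those of the delay in the queue.

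We need neither stopped sums nor delays, because \eqref{key} expresses $E(\tau g(\tau))$ through moments of one order less. In the language of Galton--Watson trees, \eqref{key} is the decomposition along the path from the root to a marked vertex, familiar from \cite{LPP}.

\begin{Lemma}\label{step}
Let $\mu<1$, let $k\ge1$ be an integer with $E(\tau^k)<\infty$, and let $g\in\mathcal M_k$. Then
$$E(\tau g(\tau))<\infty\iff\sum_{j\ge1}jg(j)a_j<\infty .$$
\end{Lemma}

\begin{proof}
The forward implication holds because $\tau\ge X_1$, and $X_1$ has law $\{a_j\}$.

Conversely, suppose that the sum is finite. By \eqref{key},
$$E(\tau g(\tau))=\Big[\frac F{1-A}\Big]_g,\qquad A(t)=\sum_{j\ge1}ja_j\,tF(t)^{j-1}.$$
Here $tF(t)^{j-1}$ is the generating function of $1+S_{j-1}$, which lies between $j$ and $S_j$. By \eqref{M} and convexity,
$$g(1+S_{j-1})\le g(j)\Big(\frac{S_j}j\Big)^k\le g(j)\,\frac{\tau_1^k+\dots+\tau_j^k}j .$$
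Taking expectations and summing, we get
$$[A]_g\le E(\tau^k)\sum_{j\ge1}jg(j)a_j<\infty .$$
Also $[F]_g\le g(1)E(\tau^k)<\infty$ by \eqref{M}. Since $A(1)=\mu<1$, Lemma \ref{geo} with $B=F$ finishes the proof.
\end{proof}

\begin{T}\label{t53}
Let $\mu<1$ and suppose that \eqref{bd} holds.

(1) The moment $E(R_1^\tau\tau)$ is finite.

(2) For $\alpha>1$,
$$E(R_1^\tau\tau^\alpha)<\infty\iff\sum_{n\ge1}R^nn^\alpha a_n<\infty .$$

(3) If $k\ge1$ is an integer with $E(R_1^\tau\tau^k)<\infty$, then for $w\in\mathcal W$,
$$E(R_1^\tau\tau^kw(\tau))<\infty\iff\sum_{n\ge1}R^nn^kw(n)a_n<\infty .$$
\end{T}

\begin{proof}
By Lemma \ref{tilt}, $\mu^*<1$, $a_n^*=R^na_n/G(R)$, and $E(R_1^\tau g(\tau))=R\,E^*(g(\tau))$ for all $g\ge0$. So we may work with the starred chain. Then (1) follows from \eqref{rec}, and (3) is Lemma \ref{step} with $g(n)=n^{k-1}w(n)$.

We prove (2) for $k<\alpha\le k+1$ by induction on $k\ge1$. Either side of (2) implies $E^*(\tau^k)<\infty$: by (1) if $k=1$, and by the induction hypothesis if $k\ge2$. So Lemma \ref{step} applies with $g(n)=n^{\alpha-1}$ and gives the other side.
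\end{proof}

Part (3) is stated in \cite{ZZW} under the additional hypothesis $E(R_1^\tau\tau^{k+1})=\infty$, which we have not needed.

\begin{Example}
Take $k=1$ and $g(n)=\log(1+n)$ in Lemma \ref{step}. For every law with $\mu<1$, we find that $E(\tau\log(1+\tau))<\infty$ exactly when $\sum_na_n\,n\log(1+n)<\infty$.
\end{Example}

\end{document}
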